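# Fine Communities from Overlapping Coarse Measurements: The Optimal Size of a Coarsened Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarse measurement of a graph reports the number of edges between two groups of nodes. When the groups are disjoint, nodes in the same group cannot be told apart. We allow the groups to overlap, and ask how few of them suffice to recover the community of *every fine node*. For a stochastic block model with $n$ nodes and degrees of order $d$, we show that the answer is $\min\{\max\{\sqrt n,d\},n^{2/3}\}$, up to a factor $n^{o(1)}$. There is one exception: if the two edge probabilities sum to one, $n^{2/3}$ becomes $n^{3/4}$. Above this size, exact recovery takes polynomial time. Below it, no measurement matrix with polynomially bounded integer entries permits an estimate better than chance. In particular, denser graphs need larger coarse graphs.

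## 1 Introduction

Community detection seeks groups of nodes with similar connections, and its limits are well understood when the whole graph is visible (Abbe and Sandon, 2015). Large networks, however, are often seen through instruments that aggregate many nodes. Ghoroghchian, Dasarathy and Draper (2021) model such an instrument by an $m\times n$ matrix $B$, which turns the fine adjacency matrix $W$ into a coarse one, $\tilde W=BWB^\top$. They take the rows of $B$ to have disjoint supports, and give conditions for recovering the community composition of each coarse node (c-node).

Disjointness puts the fine communities out of reach. With overlapping c-nodes, each fine node can belong to its own combination of c-nodes, and this obstruction disappears. *How small can a coarse graph be while it still determines the fine communities?*

Counting suggests $m\approx\sqrt n$, since there are $m^2$ observations and $n$ labels. The mean of $\tilde W$ suggests a nearly linear $m$, since it depends on the labels through only $O(m)$ integers. For dense graphs, both guesses are wrong.

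**Contributions**:

- We determine the optimal exponent of $m$ for every superlogarithmic degree and every fixed number of communities.
- We attain it with two non-adaptive binary designs. One decodes a small part of the graph. The other reads the labels from second or third moments of the edge counts.
- We prove a matching converse for all designs, with noiseless counts of Bernoulli edges. This is the main technical result.

**Related Work**: Dasarathy et al. (2015) reconstruct an entire sparse graph from a two-sided sketch with $m=O(\sqrt{nd}\log n)$. By counting, reconstruction cannot do polynomially better. Our threshold is polynomially smaller at every polynomial degree. On the converse side, Rashtchian et al. (2021) study general linear queries for planted problems. An argument that treats $\tilde W$ as $m^2$ general queries cannot go beyond $n^{1/2+o(1)}$ here, because $O(n\log n)$ entries of a dense graph determine its communities.

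In aggregated relational data, only one side of $W$ is compressed and every node keeps its own report (Davison and Ward, 2026a,b; Tseng, 2026). In that model, Davison and Ward observe that covariances are informative when $p+q\ne1$, and Tseng uses third moments when $p+q=1$. Tseng also finds a threshold of $n^{2/3}$ disjoint groups, but for worst-case labels; for random labels, any diverging number of groups suffices there. Variances are also used for support recovery from few random measurements by Ramesh et al. (2019).

Gribelyuk et al. (2025) transfer lower bounds from real to integer sketches by making the kernel lattice smooth, and we borrow this idea. Their inputs contain a wide discrete Gaussian component, which an adjacency matrix lacks. We therefore need a comparison between Bernoulli and Gaussian noise.

## 2 Model

Fix $K\ge2$. The assignment matrix $P\in\{0,1\}^{K\times n}$ has independent columns $P_u$, each a uniform standard basis vector. Given $P$, the matrix $W$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables. Their mean is $p=\alpha f$ within a community and $q=\beta f$ across communities, for known positive constants $\alpha\neq\beta$. We assume that either $f=f(n)\to0$, or $f\equiv1$ and $p,q<1$. We write $d=nf$ and assume $d/\log n\to\infty$.

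**Definition 1.** A *measurement matrix* is a matrix $B\in\mathbb Z^{m\times n}$ whose entries are at most $n^{C_0}$ in absolute value, for a fixed $C_0$. It is chosen independently of $(P,W)$ and is known to the estimator, which observes
$$\tilde W=BWB^\top .$$

If $B$ is binary, its rows are the c-nodes. Following Ghoroghchian et al., we call $\Phi=BP^\top$ the *profile matrix*. The next lemma shows that overlap is necessary.

**Lemma 1.** If $B$ is binary with disjoint rows and $m=o(n)$, then $I(P;\tilde W)=o(n)$.

All proofs are in the supplementary materials.

## 3 Recovery under Overlapping Measurements

### 3.1 Main Results

Let $\ell=3$ if $p+q=1$, and $\ell=2$ otherwise. Define
$$m_\star=\min\big\{\max\{\sqrt n,\,d\},\ n^{\ell/(\ell+1)}\big\}.$$

**Theorem 1.** There is a (possibly random) binary measurement matrix with $m=O(m_\star\log^{3/2}n)$ for which a polynomial-time algorithm recovers $P$ from $\tilde W$, up to relabelling, with probability $1-o(1)$.

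**Theorem 2.** Fix $\varepsilon>0$. Uniformly over all measurement matrices with $m\le n^{-\varepsilon}m_\star$,
$$I(P;\tilde W)=o(n).$$

**Remark 1.** Some bound on the entries is needed. A single row with entries $2^{2^u}$, $u\in[n]$, encodes the whole graph in one integer.

**Corollary 1.** If $m\le n^{-\varepsilon}m_\star$, then for every fixed $c>0$, any estimator labels a fraction $1/K+c$ of the nodes correctly (up to relabelling) with probability $o(1)$. Hence the least number of c-nodes is $m_\star n^{o(1)}$, both for exact recovery and for beating chance.

**Table 1.** Number of c-nodes, up to factors $n^{o(1)}$.

| Regime | Whole graph (counting bound) | Communities, disjoint c-nodes | Communities, overlapping c-nodes |
|---|---|---|---|
| $d\le n^{1/2}$ | $\sqrt{nd}$ | $n$ | $n^{1/2}$ |
| $n^{1/2}\le d\le n^{2/3}$ | $\sqrt{nd}$ | $n$ | $d$ |
| $d\ge n^{2/3}$, $p+q\ne1$ | $\sqrt{nd}$ | $n$ | $n^{2/3}$ |
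| $p+q=1$ | $n$ | $n$ | $n^{3/4}$ |

We draw three observations.

1. The exponent is nondecreasing in the density, although density helps when the graph is fully observed.
2. At the level of exponents, there is no gap between weak and exact recovery, and no computational gap.
3. The two-sided form of the measurements has a polynomial cost. A dense graph needs at least $n^{4/3-o(1)}$ coarse edges, although $O(n\log n)$ fine entries suffice.

### 3.2 Proof Techniques

Both designs in Theorem 1 first learn the labels of a set of *anchor* nodes. The first then decodes the anchors' neighbourhoods, which requires $m\gtrsim d$. The second uses lines of a finite plane as c-nodes. Two lines through $u$ share only $u$, so the covariance of their edge counts to an anchor $v$ is $\operatorname{Var}(W_{uv})$.

The difficulty in Theorem 2 is that integer counts can leak information arithmetically, as they do in the first design. We must exclude such leaks for every $B$ once $m\ll d$. The proof has three stages.

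#### 3.2.1 Stage one: Exchanging Bernoulli noise for Gaussian noise

We reveal a little of the randomness of each edge, and add a rounded Gaussian to a sparse random set of pairs. The information gained by the first operation exceeds the information lost by the second, up to $o(n)$. It therefore suffices to treat the modified model.

#### 3.2.2 Stage two: Locating the first-order information

A rounded Gaussian can be recentred at any real point. Using the reverse Minkowski theorem, we show that changing the edge means has the same first-order effect as such a recentring. Moreover, the recentring depends only on one low-dimensional projection of $P$.

#### 3.2.3 Stage three: Cancelling the first order

We reveal this projection, at entropy cost $o(n)$, and recentre to cancel the means. Changing a typical label then moves the law of the observation by at most about $(m^3/n^2)^{1/2}$ in total variation.

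### 3.3 Harder recovery in the special case $p+q=1$

If $p+q=1$, then $p(1-p)=q(1-q)$, and variances carry no information. The second design must use triples of lines. In the converse, the second order cancels too, and the last bound becomes $(m^4/n^3)^{1/2}$. Thus $(p,q)=(0.7,0.3)$ needs polynomially more c-nodes than the less separated pair $(0.4,0.3)$.

## 4 Conclusion and Future Work

Overlapping c-nodes allow exact recovery of the fine communities from a polynomially smaller graph, and we have found the optimal exponent. The subpolynomial factors remain open. So do adaptive designs, and the crossover between the exponents $2/3$ and $3/4$ as $p+q\to1$.

---

# Supplementary Materials

## A More on Proof Techniques in Sec. 3.2

This section states three lemmas and deduces Theorem 2 from them. The lemmas are proved in Sec. B.

Since $I(P;\tilde W)\le H(\tilde W)=O(m^2\log n)$, the theorem holds for $m\le n^{1/2-\varepsilon}$. We may therefore assume $1\le m\le n^{-\varepsilon}\min\{d,n^{\ell/(\ell+1)}\}$. Put
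$$L=\lceil n^{\varepsilon/20}\rceil,\qquad \eta=L^7m/d=O(L^{-13}),\qquad \delta=L^8m/n=o(f).$$

Let $k$ be a large constant. A quantity is *negligible* if it is $O(n^CL^{-k})$ with $C$ independent of $k$. We take $k$ large enough that all negligible quantities below are $O(n^{-10})$. For signed measures, $\mu\approx\mu'$ means that $\|\mu-\mu'\|_1$ is negligible. As $P$ takes $K^n$ values, a negligible change in the joint law of $(P,Y)$ changes $I(P;Y)$ negligibly. Implied constants may depend on $K,\alpha,\beta,C_0,\varepsilon,k$, but not on $B$.

Let $b_u$ be the $u$th *column* of $B$, and let $A_{uv}=b_ub_v^\top+b_vb_u^\top$. Then $\tilde W=\sum_eW_eA_e$, summed over unordered pairs $e$ of distinct nodes. Let $T_b$ denote translation of measures by $b$, and put
$$T_{uv}=T_{A_{uv}},\qquad \Delta_{uv}=T_{uv}-1,\qquad \log_k T=\sum_{j=1}^{k-1}\frac{(-1)^{j-1}}{j}(T-1)^j .$$

Call a law *admissible* if it is the law of $\sum_eX_eA_e+Z$, where the integers $X_e$ and the integer matrix $Z$ are independent, and all but at most one $X_e$ have two consecutive atoms of mass at least $c_0f$ each. Here $c_0>0$ is a sufficiently small constant.

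**Lemma 2.** There are a set $U_1\subseteq[n]$ and numbers $\phi_{uv}\ge n^{-2}$, with
$$n-|U_1|=O(n\log n/L),\qquad \sum_{u\ne v}\phi_{uv}=O(m^2\log n/f),$$
such that the following hold for all admissible $Q$, all $u\in U_1$ and all $1\le j\le k$.

(a) For every $v$, the positive part of $T_{uv}^{\pm1}Q-(1+L^{-2})Q$ has negligible mass.

(b) For every $v$, including $v=u$, we have $\|\Delta_{uv}^jQ\|_1=O(L^{-j})$.

(c) For any coefficients $\kappa_v=O(1)$, there is a function $g$ with
$$\sum_{v\ne u}\kappa_v\Delta_{uv}^jQ\approx gQ,\qquad \int g^2dQ=O\Big(\eta^{j-1}\sum_{v\neq u}\kappa_v^2\phi_{uv}\Big).$$

### A.1 Stage one

A *sample* is a random subset of $U_1$ containing each element independently with probability $Lm/n$. A *batch* is a union of $L$ independent samples. Independently for each $v\in[n]$, let $S_v$ be a union of $L$ independent batches.

For $x\in\mathbb R^S$, let $\gamma_x$ be the law of $x+g$ rounded to the nearest point of $\mathbb Z^S$, where $g$ has density $L^{-|S|}e^{-\pi\|g\|^2/L^2}$. For a family of centres $x=(x_v)_v$ with $x_v\in\mathbb R^{S_v}$, let $\mathcal G(x)$ be the law of
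$$\sum_v\sum_{w\in S_v}z_v(w)A_{wv},\qquad z_v\sim\gamma_{x_v}\ \text{independently}.$$

Let $\omega_e=\lambda(\zeta_e-\delta)$, where the $\zeta_e$ are independent Bernoulli$(\delta)$ variables and $\lambda>0$ is a small constant. The *environment* $\mathcal E$ consists of all samples and all $\zeta_e$, and is independent of $P$. Write $p_e=\mathbb E[W_e\mid P]$. Given $(P,\mathcal E)$, define
$$Y=\sum_eX_eA_e+Z,\qquad X_e\sim\text{Bernoulli}(p_e+\omega_e),\quad Z\sim\mathcal G(0)*\mathcal G(0),$$
with all these variables independent.

**Lemma 3.** $I(P;\tilde W)\le I(P;Y\mid\mathcal E)+o(n)$.

### A.2 Stage two

For a real $n\times n$ matrix $M$, put $\mathcal L[M]=\sum_{u,v}M_{uv}\log_kT_{uv}$.

**Lemma 4.** There are a deterministic set $U\subseteq U_1$ and a deterministic subspace $V\subseteq\mathbb R^U$, with $n-|U|+\dim V=O(n\log n/L)$, for which the following holds. Let $\Pi$ be the orthogonal projection onto $V\oplus\mathbb R^{[n]\setminus U}$. With probability $1-o(1)$ over $\mathcal E$, for all $x$ and all $M$ with entries $O(n)$:

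(a) $\mathcal G(x)*\mathcal G(-x)\approx\mathcal G(0)*\mathcal G(0)$.

(b) If the nonzero rows of $M$ lie in $U$, then $\mathcal L[M]\mathcal G(x)\approx\partial_{\mathcal C(M)}\mathcal G(x)$. Here $\partial$ is the directional derivative in $x$, and $\mathcal C$ is a linear map of norm $n^{O(1)}$ depending only on $\mathcal E$.

(c) $\mathcal L[M]\mathcal G(x)\approx\mathcal L[\Pi M\Pi]\mathcal G(x)$.

### A.3 Stage three: Proof of Theorem 2

Fix an environment for which Lemma 4 holds. The other environments contribute $o(n)$ to $I(P;Y\mid\mathcal E)$.

**Interpolating the edge laws.** For each pair $e$ and $t\in[0,1]$, we define a law $\nu_{e,t}$ on $\{-1,0,1\}$. Its mean is affine in $t$, with a slope $\kappa$ that does not depend on $e$.

If $\ell=2$, take $\nu_{e,t}=\text{Bernoulli}(q+\omega_e+(p-q)t)$, so that $\kappa=p-q$.

If $\ell=3$, assume $q<1/2$, complementing the graph if necessary. Let $\nu_{e,0}=\text{Bernoulli}(q+\omega_e)$, and let $\nu_{e,1}$ be $\text{Bernoulli}(p+\omega_e)$ shifted by $-1$. Interpolate both the mean $a_t$ and the variance $s_t$ linearly. Then
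$$\kappa=\dot a_t=-2q,\qquad \dot s_t=-2(1-2q)\omega_e .$$
The mass at $0$ is $1-s_t-a_t^2\ge1/2$. The masses at $\pm1$ are $(s_t+a_t^2\pm a_t)/2$, which are nonnegative if $s_t\ge|a_t|-a_t^2$. Equality holds at both endpoints. As $t$ moves from either endpoint towards the zero of $a_t$, the right side decreases at rate at least $2q(1-2q-2\lambda)$, while $|\dot s_t|\le2\lambda$. So these are probability laws when $\lambda$ is small.

In both cases, $\nu_{e,t}$ has two consecutive atoms of mass at least $c_0f$. Let $\psi(z)$ be its generating function. The cumulant expansion of $\partial_t\log\psi$ at $z=1$ gives
$$\dot\psi(z)=\Big(\kappa\log_kz+\sum_{j=2}^{k-1}\kappa_{e,j}(z-1)^j\Big)\psi(z)+(z-1)^kr(z), \tag{1}$$
where $r$ is a Laurent polynomial with bounded degree and coefficients, and $\kappa_{e,2}$ is half the derivative of the variance. Uniformly in $t$, we have $\kappa_{e,j}=O(f)$. If $\ell=3$, we also have $\kappa_{e,2}=O(|\omega_e|)$.

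**Recentring.** Let $I_U$ be the coordinate projection onto $\mathbb R^U$, which commutes with $\Pi$. For any real $K\times n$ matrix $P$, put
$$M(P)=I_UP^\top P\,(I-\tfrac12I_U),\qquad x(P)=\kappa\,\mathcal C\big(\Pi M(P)\Pi\big)=\kappa\,\mathcal C\big(M(P\Pi)\big).$$
If the columns of $P$ are probability vectors, let $Q_P$ be the admissible law of
$$Y^\circ=\sum_eX^\circ_eA_e+Z^\circ,\qquad X^\circ_{uv}\sim\nu_{uv,\langle P_u,P_v\rangle},\quad Z^\circ\sim\mathcal G(-x(P)).$$

By Lemma 4(a), we obtain $Y$ from $Y^\circ$, up to negligible error in law, by adding an independent draw from $\mathcal G(x(P))$. When $\ell=3$ we also add $\Phi\Phi^\top-BB^\top$, which undoes the shifts by $-1$.

Let $\Sigma$ consist of $\Phi$ and the coordinates of $P\Pi$ in an orthonormal basis of the range of $\Pi$, rounded to multiples of $n^{-k}$. Since $\mathcal G$ is Lipschitz in $x$, the additions above can be performed from $\Sigma$ with negligible error. Also $H(\Sigma)=O((m+\operatorname{rank}\Pi)\log n)=o(n)$. By independence of the labels,
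$$I(P;Y)\le I(P;Y^\circ)+o(n)\le\sum_{u\in U}I(P_u;Y^\circ\mid P_{-u})+o(n). \tag{2}$$

**Changing one label.** Fix $u\in U$ and $P_{-u}$. Move $P_u$ linearly between two basis vectors in unit time, and let $\tau_v=\langle\dot P_u,P_v\rangle\in\{0,\pm1\}$ for $v\ne u$. The derivative of $Q_P$ has two parts.

The first comes from the edge laws. Apply (1) with $z=T_{uv}$ to the law obtained from $Q_P$ by omitting the pair $uv$. That law is admissible, so the remainder is negligible by Lemma 2(b). The first part is therefore
$$\approx\sum_{v\ne u}\tau_v\Big(\kappa\log_kT_{uv}+\sum_{j=2}^{k-1}\kappa_{uv,j}\Delta_{uv}^j\Big)Q_P .$$

The second comes from the centre $-x(P)$. By Lemma 4(b,c), it is
$$\approx-\kappa\mathcal L[\dot M]Q_P=-\kappa\Big(\sum_{v\ne u}\tau_v\log_kT_{uv}+\dot M_{uu}\log_kT_{uu}\Big)Q_P .$$

The terms $\log_kT_{uv}$ with $v\ne u$ cancel. Lemma 2(b,c) then gives $\|\dot Q_P\|_1=O(L^{-1}+\sqrt{D_u})$, where
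$$D_u=f^2\eta\sum_{v\ne u}\phi_{uv}\quad(\ell=2),\qquad D_u=\sum_{v\ne u}(\eta\,\omega_{uv}^2+\eta^2)\phi_{uv}\quad(\ell=3).$$

Any $K$ laws at pairwise $\ell^1$ distance at most $s$ share a component of mass at least $1-Ks$. The mutual information with their index is then at most $Ks\log K$. Hence the $u$th term of (2) is $O(L^{-1}+\sqrt{D_u})$.

Finally, since $\mathbb E\omega_e^2\le\delta$,
$$\frac1n\sum_u\mathbb ED_u=\begin{cases}O(L^7m^3n^{-2}\log n),&\ell=2,\\ O(L^{15}m^4n^{-3}\log n),&\ell=3.\end{cases}$$
Both bounds are $o(1)$. Jensen's inequality gives $I(P;Y\mid\mathcal E)=o(n)$, and Lemma 3 completes the proof. ∎

## B Remaining Proofs

### B.1 Proof of Lemma 2

We discard informative coordinates by an entropy bound, as in Gribelyuk et al. (2024). We control higher differences by splitting a sum into independent parts, as in Röllin and Ross (2015). Write $\mathsf h^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. This distance does not increase under convolution or pushforward.

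**An entropy bound.** Given vectors $a_i$, let $R$ contain each index independently with probability $\theta$. Let $\mu_R$ be the law of $\sum_{i\in R}\xi_ia_i$, for independent fair bits $\xi_i$. If this sum takes at most $e^{H_0}$ values, then
$$\sum_i\mathbb E\,\mathsf h^2(\mu_R,T_{a_i}\mu_R)\le4H_0/\theta. \tag{3}$$
Indeed, given $R$, the mutual informations between the individual bits and the sum add up to at most $H_0$. Since $\mathrm{KL}\ge\mathsf h^2$, the $i$th of them is at least $\frac14\mathsf h^2(\mu_{R\setminus i},T_{a_i}\mu_{R\setminus i})$. This quantity is independent of the event $i\in R$, and is at least $\frac14\mathsf h^2(\mu_R,T_{a_i}\mu_R)$.

Apply (3) to the vectors $b_u$ with $\theta=c_0f/(8kL^3)$ and $H_0=O(m\log n)$. Let $U_1$ be the set of $u$ whose term is at most $L^{-3}\eta$. Markov's inequality gives the bound on $n-|U_1|$.

**Colouring.** Each pair has $2kL^3$ possible colours $(v,i,s)$, where $v$ is one of its endpoints, $i\in[k]$ and $s\in[L^3]$. Independently, each pair receives each of its colours with probability $\theta$, and is otherwise uncoloured. Attach a fair bit $\xi_e$ to each pair, and put
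$$z_v^{i,s}=\sum_{w:\ wv\text{ has colour }(v,i,s)}\xi_{wv}b_w,\qquad z_v^i=\sum_sz_v^{i,s},\qquad Z^i=\sum_v\big(z_v^ib_v^\top+b_v(z_v^i)^\top\big).$$
Let $\mu^i$ be the law of $Z^i$ given the colouring, and define
$$\phi_{uv}=n^{-2}+\mathbb E\,\mathsf h^2(\mu^1,T_{uv}\mu^1).$$
The bound on $\sum\phi_{uv}$ is (3) for the vectors $A_e$, with density $2L^3\theta\asymp f$.

If $Q$ has an exceptional pair, condition on that pair being uncoloured. This at most doubles expectations of nonnegative variables. By admissibility, we can realize a variable $Y_Q\sim Q$ as $Z^1+\dots+Z^k+Z'$, with summands that are independent given the colouring.

Fix $u\in U_1$, $v$ and $i$, and let $b=\pm b_u$. Given the colouring, let $\mu_s$ be the law of $z_v^{i,s}$ and $\mu$ the law of $z_v^i$. Call $s$ *rough* if $\mathsf h^2(\mu_s,T_b\mu_s)>\eta$.

A colour class is a random set of density $\theta$ that avoids at most two specified nodes. So $s$ is rough with probability at most $2L^{-3}$. Roughness is a decreasing event in the class, and the class indicators are negatively associated (Dubhashi and Ranjan, 1998). Hence at least $r$ indices are rough with probability at most $2^r/r!$. Outside an event of superpolynomially small probability, fewer than $L/10$ indices are rough for every $(u,v,i)$. Fix such a *good* colouring.

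**Parts (a) and (b).** Let $\vartheta=1/(10L^2)$. Call $s$ *bad* if $\mu_s(z_v^{i,s}+b)<(1-\vartheta)\mu_s(z_v^{i,s})$. These events are independent. If $s$ is not rough, it is bad with probability at most $4\eta/\vartheta^2\le L^{-3}$. Thus, except with negligible probability, at least $(1-2\vartheta)L^3$ indices are not bad.

For every $s$ and $y$, the definition of badness gives
$$\mathbb P(s\text{ is not bad},\ z_v^i+b=y)\le\mu(y)/(1-\vartheta).$$
Summing over $s$, we obtain, up to a measure of negligible mass,
$$T_b\mu\le\frac{\mu}{(1-\vartheta)(1-2\vartheta)}\le(1+L^{-2})\mu. \tag{4}$$

Translating $z_v^i$ by $b_u$ translates $Z^i$ by $A_{uv}$, so (a) follows. Some index is not rough, so $\mathsf h^2(\mu,T_b\mu)\le\eta$ and $\|\Delta_{uv}\mu^i\|_1\le2\sqrt\eta\le1/L$. Placing one difference on each of $\mu^1,\dots,\mu^j$ proves (b).

**Part (c).** On the support of $\mu$, let $\rho=\min\{T_{b_u}\mu/\mu,2\}-1$. By (4), $T_{b_u}\mu\approx(1+\rho)\mu$. Hence $\rho$ has negligible mean. Also $\int\rho^2d\mu\le6\mathsf h^2(\mu,T_{b_u}\mu)\le6\eta$.

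Put $\rho_v^i=\mathbb E[\rho(z_v^i)\mid Z^i]$. Then $|\rho_v^i|\le1$ and $\Delta_{uv}\mu^i\approx\rho_v^i\mu^i$. Let $F^i$ be the Gram matrix of $(\rho_v^i)_{v\neq u}$ in $L^2(\mu^i)$. The $z_v^i$ are independent over $v$, so Jensen's inequality gives $F^i\preceq7\eta I$. Moreover,
$$F^1_{vv}\le6\mathsf h^2\big(\mu^1,(1+\rho_v^1)\mu^1\big)\le12\,\mathsf h^2(\mu^1,T_{uv}\mu^1)+n^{-2}.$$

Take $g(Y_Q)=\mathbb E\big[1_{\rm good}\sum_v\kappa_v\rho_v^1\cdots\rho_v^j\mid Y_Q\big]$. Then $gQ\approx\sum_v\kappa_v\Delta_{uv}^jQ$. By Jensen's inequality and the Schur product theorem,
$$\int g^2dQ\le\mathbb E\big[1_{\rm good}\,\kappa^\top(F^1\circ\dots\circ F^j)\kappa\big]\le(7\eta)^{j-1}\sum_v\kappa_v^2\,\mathbb E[1_{\rm good}F^1_{vv}],$$
where $\kappa=(\kappa_v)$ and $\circ$ is the entrywise product. This proves (c). ∎

### B.2 Proof of Lemma 3

We modify one pair at a time, in the manner of Lindeberg (cf. Korada and Montanari, 2011). If $e$ has no endpoint in $U_1$, the modification only reveals $\zeta_e$, which cannot decrease the information.

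Otherwise, condition on the offsets and noise locations of the pairs already treated, and write $T=T_e$ and $\Delta=T-1$. Given $P$, the observation without the pair $e$ has an admissible law $Q$.

**Regularization.** Replace $Q$ by the normalization $\tilde Q$ of $\sup_{j\in\mathbb Z}(1+L^{-2})^{-|j|}T^jQ$. Telescoping in $j$ and using Lemma 2(a), we get $\tilde Q\approx Q$ and $Q\le2\tilde Q$. Now $T^{\pm1}\tilde Q\le(1+L^{-2})\tilde Q$ holds pointwise.

Let $\mathcal Q(P,y)$ be the resulting joint law. Let $\mathcal R=(1+p_e\Delta)\mathcal Q$ be the joint law with $e$ restored. It satisfies the same pointwise bounds, and $\mathcal R/\mathcal Q=1+O(L^{-2})$. Put $\|\sigma\|^2=\sum_{P,y}\sigma(P,y)^2/\mathcal R(P,y)$.

The function $\tilde g=\Delta^2\tilde Q/\tilde Q$ is bounded. With $g$ from Lemma 2(c), the integrals $\int\tilde g^2d\tilde Q$ and $\int\tilde gg\,dQ$ therefore differ negligibly. Cauchy–Schwarz gives
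$$\|\Delta^2\mathcal Q\|^2=O(\eta\phi_e). \tag{5}$$

Decompose $\Delta\mathcal Q=a\mathcal R+\sigma$, where $a=a(y)=O(L^{-2})$ is chosen so that $\sum_P\sigma(P,y)=0$.

**Gain from revealing $\zeta_e$.** Given $\zeta_e$, the joint law is $\mathcal R+\omega_e\Delta\mathcal Q$. The posterior of $P$ is thus multiplied by
$$1+\frac{\omega_e}{1+\omega_ea}\cdot\frac{\sigma}{\mathcal R}=1+o(1).$$
The gain is the expected KL divergence of the new posterior from the old one. At such ratios, KL is comparable to $\chi^2$. The event $\zeta_e=1$ alone therefore gives a gain of at least $c\delta\|\sigma\|^2$, for a constant $c>0$.

**Loss from adding noise.** We have
$$T\mathcal R-\mathcal R=(1-q)\Delta\mathcal Q+qT\Delta\mathcal Q+(p_e-q)\Delta^2\mathcal Q .$$
Substitute $\Delta\mathcal Q=a\mathcal R+\sigma$ in the first two terms, and solve for $T\mathcal R$. This gives
$$T\mathcal R=a_1\mathcal R+\sigma_1,\qquad a_1=\frac{1+(1-q)a}{1-qTa}=1+O(L^{-2}),\qquad\|\sigma_1\|=O\big(\|\sigma\|+f\|\Delta^2\mathcal Q\|\big).$$
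The operators $T^{\pm1}$ have norm at most $1+L^{-2}$. Iterating, for $|j|\le L^2$ we get $T^j\mathcal R=a_j\mathcal R+\sigma_j$, where $a_j$ depends only on $y$ and $\|\sigma_j\|=O(L^2\|\sigma_1\|)$. In this range, $T^j\mathcal R/\mathcal R\in[1/3,3]$.

The noise added at $e$, if any, is $NA_e$ for an independent integer $N$. We may assume $|N|\le L^2$, at negligible cost. If $Y'$ is the new observation, the loss is
$$I(P;N\mid Y')\le\mathbb E\,\chi^2\big((T^N\mathcal R)(\cdot\mid Y')\,\big\|\,\mathcal R(\cdot\mid Y')\big)=O\big(\max_j\|\sigma_j\|^2\big).$$
By (5), this is $O\big(L^4(\|\sigma\|^2+f^2\eta\phi_e)\big)$.

**Summation.** The pair $e$ receives noise with probability at most $2L^3m/n=2\delta/L^5$, independently of the other pairs. Add the noise first, and then reveal $\zeta_e$. Up to a negligible term, the expected change in information is at least
$$\tfrac12c\delta\|\sigma\|^2-O(\delta/L)\big(\|\sigma\|^2+f^2\eta\phi_e\big)\ge-O(\delta f^2\eta\phi_e/L).$$
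Summed over all pairs, the loss is $O(L^{14}m^4n^{-2}\log n)=o(n)$, because $m\le n^{3/4-\varepsilon}$.

It remains to add the diagonal noise terms, those with $v\in S_v$. They cost at most their entropy given $\mathcal E$, which is $O(L^3m\log n)=o(n)$. ∎

### B.3 Proof of Lemma 4

We use the reverse Minkowski theorem (Regev and Stephens-Davidowitz, 2024):

> If a lattice $\Lambda\subset\mathbb R^n$ has $\det\Lambda'\ge1$ for every sublattice $\Lambda'$, then $\sum_{w\in\Lambda}e^{-\pi t^2\|w\|^2}\le3/2$, where $t=10(\log n+2)$.

**Smooth lattices.** Call $\Lambda\subseteq\mathbb Z^S$ *smooth* if, for every $j$, each rank-$j$ sublattice of its dual $\Lambda^*$ has determinant at least $6^{-j}$. The theorem then applies to $6\Lambda^*$, and yields
$$\sum_{0\ne w\in\Lambda^*}e^{-\pi L^2\|w\|^2}\le2^{-(L/6t)^2}.$$
By Poisson summation, the $\Lambda$-periodization of our Gaussian density is invariant along $\operatorname{span}\Lambda$, up to a relative error of this order. Integrating over unit cubes gives
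$$\|(\gamma_{x+y}-\gamma_x)\bmod\Lambda\|_1\le e^{-L}\qquad\text{for all }x\text{ and all }y\in\operatorname{span}\Lambda. \tag{6}$$
Part (a) follows by applying (6) to $\mathbb Z(1,-1)\subset\mathbb Z^2$, one coordinate at a time.

**Absorbing a column.** Let $\Gamma_S(x)$ be the law of $\sum_{w\in S}z(w)b_w$ for $z\sim\gamma_x$. Say that $S$ *absorbs* $u$ if some $c_u\in\mathbb R^S$ with $\|c_u\|\le2$ satisfies
$$\|T_{b_u}\Gamma_S(x)-\Gamma_S(x+c_u)\|_1\le e^{-L}\quad\text{for all }x.$$
This holds when $u\in S$, and it passes to supersets of $S$ with the same $c_u$.

The $k$th derivative of $t\mapsto\Gamma_S(x+tc_u)$ has $\ell^1$ norm $O(L^{-k})$. The difference formula $\log_k$ differentiates polynomials of degree less than $k$ exactly. By Taylor's theorem, absorption therefore implies
$$(\log_kT_{b_u})\Gamma_S(x)\approx\partial_{c_u}\Gamma_S(x). \tag{7}$$

To find absorbing sets, define
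$$\Psi(S)=\min_\Lambda\operatorname{val}_S(\Lambda),\qquad\operatorname{val}_S(\Lambda)=\log\det\Lambda+|S|-\operatorname{rank}\Lambda,$$
where $\Lambda$ ranges over the sublattices of $\mathbb Z^S\cap\ker B$. The determinant of the full kernel lattice is at most $(n^{C_0+1/2})^m$, by Hadamard's inequality for the rows of $B$. Hence $0\le\Psi\le O(m\log n)$.

*Claim.* $\Psi$ is nondecreasing. If $\Psi(S\cup u)<\Psi(S)+\log2$, then $S$ absorbs $u$.

To prove this, let $u\notin S$, and let $\Lambda$ be optimal for $S\cup u$. If $\Lambda\subseteq\mathbb Z^S$, then $\Psi(S)\le\Psi(S\cup u)-1$. Otherwise $\Lambda=\Lambda_0+\mathbb Zz$, where $\Lambda_0=\Lambda\cap\mathbb Z^S$. With $h=\operatorname{dist}(z,\operatorname{span}\Lambda_0)\ge|z(u)|\ge1$, we have
$$\Psi(S)\le\operatorname{val}_S(\Lambda_0)=\Psi(S\cup u)-\log h .$$
This proves monotonicity.

If the increment is less than $\log2$, the second case holds and $h<2$. So we may take $z=e_u-z'$ with $z'\in\mathbb Z^S$. Then $b_u=Bz'$ and $\operatorname{dist}(z',\operatorname{span}\Lambda_0)<2$.

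For a primitive rank-$j$ sublattice $\Lambda'\subseteq\Lambda_0^*$, the lattice $\Lambda_0\cap\Lambda'^\perp$ has corank $j$ in $\Lambda_0$ and determinant $\det\Lambda_0\det\Lambda'$. Its value is at least $\Psi(S)>\operatorname{val}_S(\Lambda_0)-\log2$. Thus $\det\Lambda'\ge e^{-j}/2\ge6^{-j}$ for $j\geq1$, and $\Lambda_0$ is smooth.

Finally, $T_{b_u}\Gamma_S(x)=\Gamma_S(x+z')$. By (6), we may replace $z'$ by its component orthogonal to $\Lambda_0$. This proves the claim.

Let $R_t$ be a random subset of $U_1$ of density $t$. For $t\le Lm/n$, Russo's formula and the claim give
$$\frac d{dt}\mathbb E\Psi(R_t)\ge\log2\sum_{u\in U_1}\mathbb P(\text{a sample does not absorb }u).$$
Integrating in $t$ shows that the sum is $O(n\log n/L)$. Let $U$ be the set of $u\in U_1$ that a sample absorbs with probability at least $1/2$. Then $n-|U|=O(n\log n/L)$, and a batch absorbs all of $U$ with probability at least $1-n2^{-L}$.

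Fix a choice of vectors $(c_u)_{u\in U}$ for every set that absorbs all of $U$. Define $\mathcal C(M)_v=\sum_uM_{uv}c_u$, using the first batch of $S_v$. Pushing (7) forward by $y\mapsto yb_v^\top+b_vy^\top$ proves (b).

**A common subspace.** For a batch that absorbs $U$, let $O$ be the orthogonal projection of $\mathbb R^U$ onto $\{a:\sum_ua_uc_u=0\}$. For other batches, let $O=I$. The corank of $O$ is at most the size of the batch, so $\mathbb E\operatorname{rank}(I-O)\le L^2m$. These kernels vary with the batch, whereas we need one subspace that serves every $v$.

Put $R=O+e^{-L}(I-O)$. Let $\Omega\succ0$ minimize the coercive function
$$\mathbb E\log\det(R+\Omega)-\tfrac12\log\det\Omega .$$
This is the S-divergence barycentre of $R$ (Sra, 2016). Stationarity says that $D=\Omega^{1/2}(R+\Omega)^{-1}\Omega^{1/2}$ has mean $I/2$. Also $0\preceq D\preceq I$.

Let $V$ be spanned by the eigenvectors of $\Omega$ with eigenvalue less than $1/3$. The matrix $D-\Omega(I+\Omega)^{-1}$ lies between $0$ and $I$, and its rank is $\operatorname{rank}(I-O)$. Taking its expected trace on $V$ gives
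$$\big(\tfrac12-\tfrac14\big)\dim V\le L^2m .$$
Hence $\dim V\le4L^2m=O(n/L)$.

Now index the batches of $S_v$ by $i\in[L]$. The matrices $I-D_i$ are independent, lie between $0$ and $I$, and have mean $I/2$. By the matrix Chernoff bound (Tropp, 2012), their sum dominates $(L/4)I$ with probability at least $1-ne^{-L/16}$. Since $I-D_i\preceq\Omega^{-1/2}R_i\Omega^{-1/2}$, we then have $\sum_iR_i\succeq(L/4)\Omega$. With probability $1-o(1)$, this holds for every $v$ and all batches absorb $U$.

Let $a\in\mathbb R^U$ be orthogonal to $V$, and put $y=(\sum_iR_i)^{-1}a$. Then
$$\sum_iy^\top R_iy\le(4/L)\,a^\top\Omega^{-1}a\le\|a\|^2 .$$
It follows that $\|O_iy\|\le\|a\|$ and $\|a-\sum_iO_iy\|\le Le^{-L/2}\|a\|$. Apply (7) with the vectors $c_u$ of batch $i$ and the coefficients $O_iy$, and sum over $i$. For $\|a\|=O(n^2)$, this gives
$$\sum_ua_u(\log_kT_{b_u})\Gamma_{S_v}(x_v)\approx0 .$$

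Taking for $a$ the $v$th column of $(I-\Pi)M$, for each $v$, we obtain $\mathcal L[M]\mathcal G(x)\approx\mathcal L[\Pi M]\mathcal G(x)$. Since $\mathcal L[M]=\mathcal L[M^\top]$, a second application proves (c). ∎

### B.4 Proof of Theorem 1

Abbe and Sandon (2015) give a polynomial-time exact recovery algorithm for the symmetric block model on $n_0$ nodes with edge probabilities $a\log n_0/n_0$ and $b\log n_0/n_0$, whenever $(\sqrt a-\sqrt b)^2>K$. After thinning the edges at random, it recovers the labels of $n_0$ anchors from their induced graph whenever $n_0f\ge C\log n$. Below, $C$ denotes sufficiently large constants. With high probability, each community contains at least $n_0/(2K)$ anchors.

**First design.** We use count-min decoding (Cormode and Muthukrishnan, 2005). Take a set $\mathcal A$ of $\lceil C\log n/f\rceil$ anchors. With high probability, the submatrix $W_{[n]\times\mathcal A}$ has $O(n\log n)$ ones, and its row and column sums are $O(d)$.

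Let $M=\lceil C(d+\sqrt{n\log n})\rceil$. In each of $\lceil3\log_2n\rceil$ rounds, hash $[n]$ and $\mathcal A$ independently and uniformly into $M$ buckets each. Make every bucket a c-node.

If $W_{uv}=1$, the count between the buckets of $u$ and $v$ is positive in every round. If $W_{uv}=0$, it is positive in a given round with probability $O(d/M+n\log n/M^2)\le1/2$. A union bound shows that the submatrix is recovered with high probability.

Now label the anchors. Assign every other node to the anchor class in which its edge density is closest to $p$. By Chernoff bounds, all assignments are correct with high probability. This design has $m=O((d+\sqrt{n\log n})\log n)$.

**Second design, for $d\ge\sqrt n$.** Take $\lceil Cn^{\ell/(\ell+1)}\log n\rceil$ anchors. Make each a singleton c-node, and recover their labels. Embed the other nodes in $\mathbb F_M^2$, for a prime $M\asymp\sqrt n$. Add as c-nodes all lines in $J=\lceil M^{(\ell-1)/(\ell+1)}\rceil$ directions. Then $m=O(n^{\ell/(\ell+1)}\log n)$.

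Condition on $P$. For three anchors $v,v',v''$ in community $a$ and a non-anchor $w$, put
$$X_w=W_{wv}+W_{wv'}-2W_{wv''}.$$
These variables are independent, bounded and centred, with
$$\mathbb EX_w^2=6x(1-x),\qquad\mathbb EX_w^3=-6x(1-x)(1-2x).$$
Here $x=p$ if $w$ is in community $a$, and $x=q$ otherwise. The two possible values of $\mathbb EX_w^\ell$ differ by a quantity of order $f$.

Fix a non-anchor $u$. The sum of the $X_w$ over the $j$th line through $u$ is observed. It equals $X_u+N_j$, where $X_u,N_1,\dots,N_J$ are independent and centred, and $\mathbb EN_j^2=O(fM)$. Define
$$\Theta=\binom J\ell^{-1}\sum_{|E|=\ell}\prod_{j\in E}(X_u+N_j)=\sum_{i=0}^\ell\binom\ell iX_u^{\ell-i}\Theta_i,\qquad\Theta_i=\binom Ji^{-1}\sum_{|E|=i}\prod_{j\in E}N_j,$$
where $E$ ranges over subsets of $[J]$. Then $\mathbb E\Theta=\mathbb EX_u^\ell$. By orthogonality, $\mathbb E\Theta_i^2=O((fM/J)^i)$. Using $1/f\le\sqrt n$, we get
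$$\mathbb E\Theta^2=O\big(f+(fM/J)^\ell\big)=O\big(f^2n^{\ell/(\ell+1)}\big).$$

Disjoint triples of anchors give independent copies of $\Theta$. A median of $O(\log n)$ averages, each over $O(n^{\ell/(\ell+1)})$ triples, therefore decides whether $u$ is in community $a$ with error probability at most $n^{-2}$. A union bound over $u$ and $a$ gives exact recovery.

Using the first design when $d\le n^{\ell/(\ell+1)}$, and the second otherwise, proves the theorem. ∎

### B.5 Proofs of Lemma 1 and Corollary 1

For disjoint c-nodes of sizes $r_i$, the law of $\tilde W$ depends on $P$ only through $\Phi$. Hence
$$I(P;\tilde W)\le H(\Phi)\le K\sum_i\log(1+r_i)\le Km\log(1+n/m)=o(n),$$
which proves Lemma 1.

By Hoeffding's inequality, a fixed labelling agrees with some relabelling of $P$ on at least $(1/K+c)n$ nodes with probability at most $K!\,e^{-2c^2n}$. Fano's inequality then bounds the success probability of any estimator by
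$$\frac{I(P;\tilde W)+\log2}{2c^2n-\log K!}.$$
This is $o(1)$ by Theorem 2. The bound is uniform in $B$, so it covers random designs. Together with Theorem 1, it proves Corollary 1. ∎
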